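\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{Mixing and Reward Estimation for Switched Linear Control Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short, self-contained proof of the mixing theorem and the sample complexity bound of Naeem and Pajic for switched linear dynamical systems (SLDSs) that contract outside a ball. Doeblin's argument for uniformly ergodic chains applies to these systems once it is restricted to probability measures with second moment at most $R$, for an explicit $R$. The result is one identity, from which both statements follow with absolute constants and minorization constant $\beta=e^{-R}$. No small set, tuned norm or regeneration is needed. We also show by example that the explicit value of $\beta$ in the original proof must be corrected when the contraction is weak.
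\end{abstract}

\section{Introduction}

Average-reward control evaluates a policy by the mean reward under the stationary law of the closed loop. If the dynamics are unknown, this mean is estimated by averaging along a trajectory, and one needs to know how long the trajectory should be. \citet{NP} studied the question for SLDSs on $\mathbb{R}^n$ with Gaussian noise. Their Theorem~1 states that the closed loop mixes geometrically to a unique ergodic invariant law. Their Theorem~3 states that of order $n/(\beta\epsilon^2\delta(1-\gamma))$ samples give accuracy $\epsilon$ with probability $1-\delta$, where $\gamma$ measures contraction and $\beta$ is a minorization constant.

Their proof relies on two general results: Harris' ergodic theorem for mixing, and the regeneration estimates of \citet{LMN} for the sample bound. The simplest proofs of Harris' theorem that we know are those of \citet{HM} and \citet[Section~3]{CM}. Both distinguish a regime where minorization acts from a regime where drift acts. The two are then balanced by tuning a weighted norm or, in the second proof of Ca\~nizo and Mischler, through the eigenvalues of a $2\times2$ recursion. Regeneration can be avoided by summing covariances, as in \citet{LN}, who apply a quantitative Harris theorem to the Lyapunov function and again to its square root. Their bound contains the mixing prefactor divided by the spectral gap. With the constants of \citet{HM}, this costs two inverse powers of the minorization constant instead of one.

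In this work, we replace all of this by one lemma. If a law has second moment at most $R$, then after one step it contains a fixed Gaussian component of mass $\beta$, and \emph{the normalized remainder again has second moment at most $R$}. The same component can therefore be removed at every step. There is only one regime, and there is nothing to balance. The prefactor obtained does not involve $\beta$, so the Cauchy--Schwarz inequality gives the sample bound with the first power of $1/\beta$.

The ingredients have clear precedents. Removing a common component is Doeblin's argument (see \citealp[Section~2]{CM}). Removing it within a class that also contains the remainder, and reaching other initial data by scaling, is the coupling method for expanding maps of \citet{Z} and \citet[Section~3]{KKM}. Their class consists of densities with a H\"older bound on the logarithm, and Lemma~3.4 of the latter paper is the closest analogue of our lemma. That a moment bound yields a minorization is used by \citet[Lemma~3.1]{CM}, and by \citet{BK} for kernels with uniformly bounded moments. Our contribution is the observation that a moment bound alone defines a class to which the expanding-map method applies.

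\subsection{Preliminaries and Background}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $V(x):=\|x\|^2$, $\delta_x$ for the point mass at $x$, and $\chi_{\mathcal A}$ for an indicator. For a signed measure $\mu$, we put $\mu(f):=\int f\,d\mu$ and $\|\mu\|_{tv}:=|\mu|(\mathbb{R}^n)$. A kernel $P$ acts on functions by $f\mapsto Pf$ and on measures by $\mu\mapsto\mu P$.

\paragraph{Background.} Let $\mathcal M_1,\dots,\mathcal M_M$ be a Borel partition of $\mathbb{R}^n$. Under a linear policy $\pi$, the closed-loop matrix on $\mathcal M_j$ is $\hat A_j^\pi=A_j+B_j\pi$, and the state evolves as
\begin{equation}\label{eq:slds}
x_{t+1}=F(x_t)+w_t,\qquad F(x):=\sum_{j=1}^M\hat A_j^\pi x\,\chi_{\mathcal M_j}(x).
\end{equation}
The $w_t$ are i.i.d.\ $\mathcal N(0,I_n)$ and independent of $x_0$, so the transition kernel is $P(x,\cdot)=\mathcal N(F(x),I_n)$.

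Throughout, we make the assumption of \citet{NP}: \emph{for some $\varrho<\infty$, every region that meets $\{\|x\|>\varrho\}$ has $\|\hat A_j^\pi\|<1$.} Let $\gamma<1$ be the largest value of $\|\hat A_j^\pi\|^2$ over these regions, and let $c$ be the largest over the others ($c=0$ if there are none). We use the assumption only through
\begin{equation}\label{eq:F}
\|F(x)\|^2\le\max\{\gamma V(x),\,c\varrho^2\}.
\end{equation}
Define
\begin{equation}\label{eq:const}
R:=\frac{n+c\varrho^2+1}{1-\gamma},\qquad\beta:=e^{-R},\qquad\hat\nu:=\mathcal N(0,\tfrac12I_n).
\end{equation}
Then \eqref{eq:F} gives
\begin{equation}\label{eq:drift}
PV(x)=\|F(x)\|^2+n\le\gamma V(x)+(1-\gamma)R-1.
\end{equation}

We prove mixing in Section~\ref{sec:mixing} and the sample bound in Section~\ref{sec:samples}, for every system satisfying the assumption. Lemma~\ref{lem} and Theorems~\ref{thm:mix} and~\ref{thm:samples} make up the whole proof. The rest of the paper concerns the value of $\beta$. Our $\beta$ satisfies the minorization stated by \citet{NP}, and we recover their bound with their own explicit value for all parameters at which their drift computation is valid (Section~\ref{sec:disc}). We do not prove the bound with that explicit value for all parameters, because in that generality it is false (Section~\ref{sec:case}).

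\section{Geometric Mixing of SLDSs}\label{sec:mixing}

Doeblin's argument asks for a component common to all the laws $\mu P$. When $F$ is unbounded there is none, so we restrict $\mu$ to
\[
\mathcal C:=\{\mu\text{ a probability measure on }\mathbb{R}^n:\ \mu(V)\le R\}.
\]

\begin{lemma}\label{lem}
The map $T\mu:=(\mu P-\beta\hat\nu)/(1-\beta)$ sends $\mathcal C$ into $\mathcal C$, and for all $\mu,\mu'\in\mathcal C$ and $t\ge0$,
\begin{equation}\label{eq:id}
(\mu-\mu')P^t=(1-\beta)^t\,(T^t\mu-T^t\mu').
\end{equation}
\end{lemma}

\begin{proof}
Since $\frac12\|y-F(x)\|^2\le\|y\|^2+\|F(x)\|^2$, a comparison of Gaussian densities gives
\begin{equation}\label{eq:minor}
P(x,\cdot)\ge2^{-n/2}e^{-\|F(x)\|^2}\,\hat\nu\ge e^{-PV(x)}\,\hat\nu.
\end{equation}
Let $\mu\in\mathcal C$. By \eqref{eq:drift}, $\mu(PV)\le R-1$. Integrating \eqref{eq:minor} and using Jensen's inequality, we get $\mu P\ge\beta\hat\nu$, so $T\mu$ is a probability measure. Its second moment is at most $(R-1)/(1-\beta)$, which is at most $R$ because $\beta R=Re^{-R}\le1$. Finally, $(\mu-\mu')P=(1-\beta)(T\mu-T\mu')$ by the definition of $T$, and iteration gives \eqref{eq:id}.
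\end{proof}

\begin{theorem}\label{thm:mix}
The system \eqref{eq:slds} has a unique invariant probability measure $\nu_\pi$. It is ergodic and lies in $\mathcal C$. For all $x\in\mathbb{R}^n$ and $t\ge0$, the difference $\Delta_{t,x}:=P^t(x,\cdot)-\nu_\pi$ satisfies
\begin{equation}\label{eq:mix}
\|\Delta_{t,x}\|_{tv}\le2\Big(1+\frac{V(x)}R\Big)(1-\beta)^t,\qquad|\Delta_{t,x}|(V)\le2\big(R+V(x)\big)(1-\beta)^t.
\end{equation}
\end{theorem}

The Wasserstein distance used by \citet{NP} equals $|\mu-\mu'|(1+\beta^*V)$ for a constant $\beta^*>0$ \citep[Lemma~2.1]{HM}. Thus \eqref{eq:mix} is geometric mixing in their sense, for every $\beta^*$.

\begin{proof}
By \eqref{eq:drift}, all the laws $\delta_0P^t$ lie in $\mathcal C$. Applying \eqref{eq:id} to $\delta_0$ and $\delta_0P$ gives $\|\delta_0P^t-\delta_0P^{t+1}\|_{tv}\le2(1-\beta)^t$. Hence $\delta_0P^t$ converges in total variation to a probability measure $\nu_\pi$. The limit is invariant because $P$ does not increase $\|\cdot\|_{tv}$. It lies in $\mathcal C$ because $\nu_\pi(\min\{V,k\})\le R$ for every $k$.

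Given $x$, put $m:=1+V(x)/R$. The mixtures
\[
\mu:=\tfrac1m\delta_x+(1-\tfrac1m)\delta_0,\qquad\mu':=\tfrac1m\nu_\pi+(1-\tfrac1m)\delta_0
\]
lie in $\mathcal C$, and $\delta_x-\nu_\pi=m(\mu-\mu')$. By \eqref{eq:id},
\[
\Delta_{t,x}=m(1-\beta)^t(T^t\mu-T^t\mu').
\]
Both $T^t\mu$ and $T^t\mu'$ have mass $1$ and second moment at most $R$, which proves \eqref{eq:mix}.

In particular, $P^t(x,\mathcal A)\to\nu_\pi(\mathcal A)$ for every $x$ and every Borel set $\mathcal A$. Integrating against any invariant probability measure shows that it equals $\nu_\pi$. If $P\chi_{\mathcal A}=\chi_{\mathcal A}$ holds $\nu_\pi$-a.e., the same limit gives $\chi_{\mathcal A}=\nu_\pi(\mathcal A)$ a.e., so $\nu_\pi$ is ergodic.
\end{proof}

The method is not specific to Gaussian noise. Suppose that a kernel satisfies $PV\le\gamma V+K$, and that $P(x,\cdot)\ge\alpha\hat\nu$ on $\{V\le\ell\}$ for some probability measure $\hat\nu$. Take any $R$ with $K/(1-\gamma)<R<\ell$. With Markov's inequality in place of Jensen's, the same proof gives Lemma~\ref{lem} with $\beta=\min\{\alpha(1-R/\ell),\,1-\gamma-K/R\}$.

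\section{Non-Asymptotic Analysis of the Time-Averaged Reward}\label{sec:samples}

We now estimate $\rho(\pi):=\nu_\pi(r)$ from one trajectory. We allow any Borel reward with $r^2\le LV$ for a constant $L$. This includes the rewards $r(x)=\sqrt{x^T\hat Px}$, $\hat P\succ0$, of \citet{NP}, with $L=\|\hat P\|$.

\begin{theorem}\label{thm:samples}
Let $r^2\le LV$ and $v:=\mathbb E\|x_0\|^2<\infty$. For every $N\ge1$,
\begin{equation}\label{eq:mse}
\mathbb E\Big(\frac1N\sum_{i=0}^{N-1}r(x_i)-\rho(\pi)\Big)^2\le\frac{16L(2R+v)}{\beta N}.
\end{equation}
Hence, for $\epsilon>0$ and $\delta\in(0,1)$, the time average is within $\epsilon$ of $\rho(\pi)$ with probability at least $1-\delta$ whenever
\begin{equation}\label{eq:N}
N\ge\frac{32L\,\big(n+c\varrho^2+1+(1-\gamma)v\big)}{\beta\,\epsilon^2\,\delta\,(1-\gamma)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $g_t(x):=P^tr(x)-\rho(\pi)=\Delta_{t,x}(r)$. By Cauchy--Schwarz, the trivial bound $\|\Delta_{t,x}\|_{tv}\le2$, and \eqref{eq:mix},
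\[
g_t(x)^2\le\|\Delta_{t,x}\|_{tv}\,|\Delta_{t,x}|(r^2)\le4L\big(R+V(x)\big)(1-\beta)^t.
\]
Induction on \eqref{eq:drift} gives $\mathbb EV(x_i)\le R+v$ for all $i$. Therefore $\mathbb E\,g_t(x_i)^2\le B(1-\beta)^t$, where $B:=4L(2R+v)$. By the Markov property and Cauchy--Schwarz,
\[
\mathbb E\big[g_0(x_i)g_0(x_{i+t})\big]=\mathbb E\big[g_0(x_i)g_t(x_i)\big]\le B(1-\beta)^{t/2}\le B(1-\beta/2)^t.
\]
Expanding the square, we obtain
\[
\mathbb E\Big(\sum_{i=0}^{N-1}g_0(x_i)\Big)^2\le2NB\sum_{t\ge0}(1-\beta/2)^t=\frac{4NB}\beta.
\]
This is \eqref{eq:mse}, and Chebyshev's inequality gives the last statement.
\end{proof}

\subsection{Discussion: The Minorization Constant and the Original Bound}\label{sec:disc}

Condition \eqref{eq:N} is the bound $N\ge\Omega\big(n/(\beta\epsilon^2\delta(1-\gamma))\big)$ of \citet{NP}, with the dependence on $c$, $\varrho$, $\hat P$ and the initial state written out.\footnote{For $x_0=x$, their appendix has $\gamma\|x\|^2$ where \eqref{eq:N} has $(1-\gamma)\|x\|^2$. Because of the term $r(x_0)/N$, this coefficient cannot vanish as $\gamma\to0$. If the average starts at $x_1$, Theorem~\ref{thm:samples} with $v=PV(x)$ gives their form.} It remains to compare the two choices of $\beta$. Put
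\[
\mathcal S_s:=\{V\le2s\},\qquad b:=c\varrho^2,\qquad s_0:=n+b+1=(1-\gamma)R,\qquad a:=\max_j\|\hat A_j^\pi\|.
\]
Their Theorem~2 introduces $\beta$ as a minorization constant on $\mathcal S_{s_0}$. Its proof supplies a particular value in their equation~(25). Evaluated on the ball $\mathcal S_s$, that formula is
\[
\beta_{\rm NP}(s):=(2\pi)^{-n/2}\min_j\inf_{x,y\in\mathcal S_s}e^{-\|y-\hat A_j^\pi x\|^2/2}=(2\pi)^{-n/2}e^{-(1+a)^2s}.
\]
Their argument also needs a drift condition, their (20), which forces $PV<V$ outside $\mathcal S_{s_0}$. It is derived from the estimate $PV\le\gamma V+n$, which is an equality for $F(x)=\sqrt\gamma\,x$. The derivation therefore requires
\begin{equation}\label{eq:valid}
n\le2(1-\gamma)s_0.
\end{equation}
This fails when $\gamma>1/2$ and $n$ is large. The natural repair is to enlarge the ball from $\mathcal S_{s_0}$ to $\mathcal S_R$.

\begin{claim}\label{cl}
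The constant $\beta=e^{-R}$ has the following properties.
\begin{enumerate}
\item[(i)] $P(x,\cdot)\ge\beta\hat\nu$ for all $x\in\mathcal S_{s_0}$.
\item[(ii)] $\beta\ge\beta_{\rm NP}(R)$.
\item[(iii)] $\beta\ge\beta_{\rm NP}(s_0)$ if $(1-\gamma)(1+a)^2\ge1$, and in particular if $\gamma\le0.7$.
\item[(iv)] $\beta\ge e^{-5(b+2)^2}\beta_{\rm NP}(s_0)$ if \eqref{eq:valid} holds.
\end{enumerate}
\end{claim}

\begin{proof}
(i) On $\mathcal S_{s_0}$, \eqref{eq:F} gives $\|F\|^2+n/2\le\max\{2\gamma+\frac12,1\}\,s_0$. This is at most $R$, since $(2\gamma+\frac12)(1-\gamma)\le1$. Now use the first inequality of \eqref{eq:minor}.

(ii) and (iii) follow by comparing exponents. For the last part of (iii), note that $a\ge\sqrt\gamma$. The function $(1-\gamma)(1+\sqrt\gamma)^2$ is log-concave, and it is at least $1$ at $\gamma=0$ and at $\gamma=0.7$.

(iv) By (iii) we may assume $\gamma>0.7$. Then \eqref{eq:valid} gives $n\le0.6\,s_0$, so $s_0\le2.5(b+1)$. It also gives $1/(1-\gamma)\le2s_0/n\le2(b+2)$. Thus $R\le5(b+2)^2$, while $\beta_{\rm NP}(s_0)\le1$.
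\end{proof}

By (i), Theorem~\ref{thm:samples} gives the original bound for every system, with a minorization constant on the original ball. By (ii), it gives the repaired bound for every system, with the original formula for the constant. By (iii) and (iv), it gives the bound with the unrepaired value $\beta_{\rm NP}(s_0)$ whenever $\gamma\le0.7$ or \eqref{eq:valid} holds, with implied constants independent of $n$ and $\gamma$.

\section{Case Studies}\label{sec:case}

The first system simulated by \citet{NP} has matrix $2I_n$ on the ball of radius $10$ and $0.9I_n$ outside it. Here $\gamma=0.81$ and $a=2$, so $(1-\gamma)(1+a)^2=1.71$. By Claim~\ref{cl}(iii), their bound holds for this system with their value of $\beta$ in every dimension, although \eqref{eq:valid} fails for large $n$.

Our second system shows that some repair is necessary in general. Let $\sigma:=10^4$, $\gamma:=1-\sigma^{-2}$ and $r(x):=\|x\|$. Choose a polytope $\mathcal M_1$ with
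\[
\{\|x\|\le4\sqrt n\}\subseteq\mathcal M_1\subseteq\{\|x\|\le5\sqrt n\}.
\]
Set $F(x)=0$ on $\mathcal M_1$ and $F(x)=\sqrt\gamma\,x$ on its complement, which can be divided into finitely many polyhedral regions. The assumption holds with $\varrho=1$ and $c=0$. Since $a<1$ and $s_0=n+1$, we have $1/\beta_{\rm NP}(s_0)\le e^{5n+4}$.

\begin{claim}\label{cl:ex}
For every $N\le e^{6n}/10$ there is an initial state $x$ with $\|x\|^2\le2\sigma^2n$ from which, with probability at least $0.8$, the time average differs from $\rho(\pi)$ by at least $\sqrt n/2$.
\end{claim}

\begin{proof}
Let $w\sim\mathcal N(0,I_n)$. Apply Chernoff's bound with $\mathbb Ee^{\theta\|w\|^2/2}=(1-\theta)^{-n/2}$ and $\theta=1-u^{-2}$. It bounds $\mathbb P(\|w\|\ge u\sqrt n)$ for $u>1$, and $\mathbb P(\|w\|\le u\sqrt n)$ for $0<u<1$, by $(ue^{(1-u^2)/2})^n$. Taking $u=4$ and $u=5/\sigma$ gives
\[
\mathbb P(\|w\|\ge4\sqrt n)\le e^{-6n},\qquad\mathbb P(\|\sigma w\|\le5\sqrt n)\le e^{-6n}.
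\]

Start first from $0$. With probability at least $0.9$, all of $w_0,\dots,w_{N-1}$ have norm less than $4\sqrt n$. On this event $x_{t+1}=w_t$ for $t<N$, and the time average is at most $4\sqrt n$.

Start next from $\mathcal N(0,\sigma^2I_n)$, which is stationary for the linear system $z_{t+1}=\sqrt\gamma\,z_t+w_t$, and take $z_0=x_0$. With probability at least $0.9$, $\|z_t\|>5\sqrt n$ for all $t<N$. On this event $x_t=z_t$ for $t<N$, and the time average exceeds $5\sqrt n$. By Markov's inequality, $\|x_0\|^2\le2\sigma^2n$ with probability at least $1/2$. So for some fixed $x$ in this ball, the time average from $x$ exceeds $5\sqrt n$ with probability at least $0.8$.

If $\rho(\pi)\ge4.5\sqrt n$, use the initial state $0$. Otherwise use $x$.
\end{proof}

Take $\epsilon=1/4$ and $\delta=1/2$. With the value $\beta_{\rm NP}(s_0)$, the original bound would make $O(ne^{5n})$ samples sufficient from all these initial states, even with the term $\gamma\|x\|^2$ of its appendix included. This contradicts Claim~\ref{cl:ex} for large $n$. Letting the implied constant depend on $\gamma$, $c$ and $\varrho$ does not help, since they are fixed here. The sample complexity is therefore linear in $n$ only apart from the factor $1/\beta$, and exponential growth in $n$ cannot be avoided over this class of systems.

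\section{Conclusion}

For an SLDS that contracts outside a ball, a bound on the second moment survives the removal of a fixed Gaussian component at each step. This one fact yields a unique ergodic invariant law, geometric mixing, and the sample bound of order $n/(\beta\epsilon^2\delta(1-\gamma))$. We have not optimized $\beta=e^{-R}$, and we have not determined the exact range of $\gamma$ in which the unrepaired value $\beta_{\rm NP}(s_0)$ remains valid.

\begin{thebibliography}{9}

\bibitem[Brown and Khare(2026)]{BK}
A.~Brown and K.~Khare. Hyper-V uniform ergodicity of Markov chains. arXiv:2608.12738, 2026.

\bibitem[Ca\~nizo and Mischler(2021)]{CM}
J.~A. Ca\~nizo and S.~Mischler. Harris-type results on geometric and subgeometric convergence to equilibrium for stochastic semigroups. arXiv:2110.09650, 2021.

\bibitem[Hairer and Mattingly(2011)]{HM}
M.~Hairer and J.~C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, Progr. Probab. 63, pages 109--117, 2011. arXiv:0810.2777.

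\bibitem[Korepanov et~al.(2016)]{KKM}
A.~Korepanov, Z.~Kosloff and I.~Melbourne. Explicit coupling argument for nonuniformly hyperbolic transformations. arXiv:1602.03795, 2016.

\bibitem[{\L}atuszy\'nski et~al.(2013)]{LMN}
K.~{\L}atuszy\'nski, B.~Miasojedow and W.~Niemiro. Nonasymptotic bounds on the estimation error of MCMC algorithms. \emph{Bernoulli} 19, 2013. arXiv:1106.4739.

\bibitem[{\L}atuszy\'nski and Niemiro(2009)]{LN}
K.~{\L}atuszy\'nski and W.~Niemiro. Rigorous confidence bounds for MCMC under a geometric drift condition. arXiv:0908.2098, 2009.

\bibitem[Naeem and Pajic(2020)]{NP}
M.~A. Naeem and M.~Pajic. Learning expected reward for switched linear control systems: a non-asymptotic view. arXiv:2006.08105, 2020.

\bibitem[Zweim\"uller(2004)]{Z}
R.~Zweim\"uller. Kuzmin, coupling, cones, and exponential mixing. \emph{Forum Mathematicum} 16, 2004.

\end{thebibliography}

\end{document}
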